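\documentclass[10pt]{article}
\usepackage[a4paper,total={5.7in,8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Hd}{\mathcal{H}^{d-1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

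\title{Pure Equilibria for Stationary Mean Field Game Inclusions of Eikonal Type with Smooth Increasing Local Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A solution of a Mean Field Game (MFG) Partial Differential Inclusion (PDI) describes an equilibrium in which the players at a given state may be spread over several optimal controls. It is known that this randomization can be unavoidable in one space dimension. We show that it can be avoided in every dimension $d\geq2$ for stationary second-order games with the Hamiltonian $|p|$, a bounded nonnegative source, and a coupling that is a $C^2$ function of the position and the local density, with positive derivative in the density. Every weak solution is then generated, with exactly the same value function and density, by a deterministic feedback control of unit speed. The result extends to centrally symmetric, strictly convex sets of velocities with Lipschitz dependence on the state. The main step is a free boundary result: under the same conditions, the value function is constant near almost every point where the drift lies in the interior of the set of velocities. Examples show that pure equilibria can fail to exist if the set of velocities has an edge, if the coupling is less regular, or if the coupling is purely nonlocal.
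\end{abstract}

\section{Introduction}\label{sec:intro}

The theory of Mean Field Games (MFG) of Lasry \& Lions \cite{LL} and Huang, Malham\'e \& Caines \cite{HMC} describes equilibria of large populations through a Hamilton--Jacobi--Bellman (HJB) equation for the value function $u$ and a Kolmogorov--Fokker--Planck (KFP) equation for the density $m$. When optimal controls are not unique, the Hamiltonian need not be differentiable, and $u$ no longer determines the drift in the KFP equation. Ducasse, Mazanti \& Santambrogio \cite{DMS} met this situation in minimal-time games. Osborne \& Smears \cite{OS1} treated general convex Lipschitz Hamiltonians by means of the Partial Differential Inclusion (PDI)
\begin{equation}\label{eq:pdi}
\begin{aligned}
-\nu\Delta u+H(x,\nabla u)&=F[m] &&\text{in }\Omega,\\
-\nu\Delta m-G&\in\Div\big(m\,\partial_pH(x,\nabla u)\big)&&\text{in }\Omega,\\
u=m&=0&&\text{on }\partial\Omega.
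\end{aligned}
\end{equation}
They showed in \cite{OS2} that \eqref{eq:pdi} arises as the limit of systems with regularized Hamiltonians. Sales \& Smears \cite{SS} extended the theory to controlled diffusion coefficients.

\subsection{Pure and mixed equilibria}

The subdifferential $\partial_pH(x,\nabla u(x))$ is the convex hull of the optimal drifts at $x$. A solution of \eqref{eq:pdi} is therefore an equilibrium in mixed strategies. One of the motivations given in \cite{OS2} is that mixing may be forced on the players. This is illustrated by the example in \cite[Section~3.3]{OS1}, where $d=1$, $H(x,p)=|p|$, and the available velocities are $\pm1$, but the only drift compatible with the solution vanishes on an interval. We ask what happens in higher dimensions:

\begin{quote}
\emph{If the players may move at unit speed in any direction of $\R^d$, $d\geq2$, do they ever need to randomize?}
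\end{quote}

The general purification results known to us do not answer this question. Lacker \cite[Theorem~3.7]{Lac} turns relaxed equilibria into strict Markovian ones under a convexity condition of Filippov type, which fails for a sphere of velocities. Without convexity, chattering gives only approximations by strict controls, see for instance \cite[Section~5]{LM}. Purification in nonatomic games, as in Schmeidler \cite{Sch}, preserves finitely many integrals, whereas here a function of the state alone must reproduce the whole density. In MFG of optimal stopping, Bertucci \cite{Ber} showed that pure equilibria need not exist.

\subsection{Contributions of this work}

We show that the answer is no, provided that the source is bounded and nonnegative and that the coupling has a $C^2$ dependence on the position and the local density, with positive derivative in the density. For $H(x,p)=|p|$ and $d\geq2$, Corollary~\ref{cor:pure} below gives, for every weak solution $(u,m)$ of \eqref{eq:pdi}, a measurable vector field $\alpha$ such that
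\begin{equation}\label{eq:eikonal}
|\alpha|=1,\qquad \alpha\cdot\nabla u=|\nabla u|,\qquad -\nu\Delta m-\Div(m\alpha)=G\qquad\text{in }\Omega.
\end{equation}
More generally, it applies to centrally symmetric, strictly convex sets of velocities with Lipschitz dependence on $x$. Nothing is assumed about the set $\{\nabla u=0\}$ on which the players are indifferent.

The density does not change when a divergence-free field is added to the flux, but this field has to vanish outside $\{\nabla u=0\}$. A closed set of positive measure may carry no such field other than zero. The main task is thus to show that mixing cannot take place on a set of Cantor type. This is our first main result, Theorem~\ref{thm:plateau}. It states that, under the hypotheses of Section~\ref{sec:setting}, $u$ is affine near almost every point where the drift is interior to the subdifferential, and that the drift can be moved uniformly into the interior near such a point. Our second main result, Theorem~\ref{thm:generic}, states that a generic drift takes only extreme values on the resulting open set.

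The closest result to Theorem~\ref{thm:plateau} that we know is due to Chambolle, Goldman \& Novaga \cite{CGN}. They relate the Lebesgue points of a field that calibrates a function to the level surfaces of that function, when the divergence of the field is a sufficiently integrable function. Here the divergence of the flux is $-\nu\Delta m-G$, which need not be a function, since $\nabla m$ can jump \cite[Section~3.3]{OS1}. Eliminating $m$ leads instead to a fourth-order problem, with model $\Delta^2u\in\Div(\partial|\cdot|(\nabla u))$. We use an energy method, in the spirit of the theory of dead cores \cite{ADS}. With an ordinary cut-off function, the error made in localizing the energy is of the same order as the term that should absorb it. We therefore build the cut-off from a minimizer of a capillarity problem adapted to the drift. This minimizer satisfies a trace inequality with constant exactly one, which is what the absorption requires.

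Two other ingredients are classical. We use the duality between flows and cuts in the continuum, as in Strang \cite{Str}. For Theorem~\ref{thm:generic} we use the Baire category method for differential inclusions \cite{BF,DM}, in the form based on continuity points and localized plane waves \cite{Kir,DS}.

Section~\ref{sec:setting} lists the hypotheses, and Section~\ref{sec:weak} defines pure solutions. The main results are stated in Section~\ref{sec:main}. The trace inequality is established in Section~\ref{sec:prelim}, and the main results are proved in Sections~\ref{sec:proof1} and~\ref{sec:proof2}. Section~\ref{sec:examples} gives examples without pure equilibria.

\section{Setting and Notation}\label{sec:setting}

We adopt the framework of \cite{OS2}. The set $\Omega\subset\R^d$ is a bounded connected Lipschitz domain, and $\nu>0$. The operator $F\colon\mathcal X\to H^{-1}(\Omega)$ is continuous and has at most linear growth, where $\mathcal X$ is a Banach space into which $H^1_0(\Omega)$ embeds compactly. The control set $\cA$ is a compact metric space, the functions $b$ and $f$ are continuous on $\overline\Omega\times\cA$, and
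\begin{equation}\label{eq:H}
H(x,p)\coloneqq\max_{\alpha\in\cA}\{b(x,\alpha)\cdot p-f(x,\alpha)\}.
\end{equation}
The velocity of a player is $-b$; for brevity we call $b$ the drift. If $\Lambda(x,p)$ denotes the set of maximizers in \eqref{eq:H}, then, see \cite[Section~1.1]{OS2},
\begin{equation}\label{eq:conv}
\partial_pH(x,p)=\conv\{b(x,\alpha):\alpha\in\Lambda(x,p)\}.
\end{equation}

We write $B_s(y)$ for an open ball, $B_s\coloneqq B_s(0)$, and $(\psi)_{y,s}$ for the mean of $\psi$ over $B_s(y)$. We fix an even mollifier $\rho\geq0$ with compact support in $B_1$ that is positive on $\overline B_{1/2}$, and set $\rho_s\coloneqq s^{-d}\rho(\cdot/s)$. A \emph{strictly convex body} is a compact convex set with nonempty interior, all of whose boundary points are extreme. Interiors and boundaries of convex sets are always taken in $\R^d$.

We use the following hypotheses.
\begin{enumerate}[label={(H\arabic*)}]
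\item\label{H1} $G\in L^\infty(\Omega)$ is nonnegative and not identically zero.
\item\label{H2} For each $m\in H^1_0(\Omega)$ that is continuous and positive in $\Omega$, there is a function $\Phi=\Phi(x,z)$ in $C^2(\Omega\times(0,\infty))$, which may depend on $m$, such that $\partial_z\Phi>0$ and $F[m]=\Phi(\cdot,m)$ in $\Omega$.
\item\label{H3} $H$ is locally Lipschitz on $\Omega\times\R^d$. There is a countable set $\cQ\subset\R^d$ such that $\partial_pH(x,p)$ has empty interior whenever $p\notin\cQ$. For each $q\in\cQ$, we have $H(\cdot,q)\in C^2(\Omega)$, each set $\partial_pH(x,q)$ has a centre of symmetry, and there is a constant $C_q$ such that
\begin{equation}\label{eq:calm}
\partial_pH(x,p)\subset\partial_pH(x',q)+C_q\big(|x-x'|+|p-q|\big)\overline B_1\qquad\forall x,x'\in\Omega,\ p\in\R^d.
\end{equation}
\item\label{H4} Each set $\partial_pH(x,p)$ is either a point or a strictly convex body.
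\end{enumerate}

\begin{example}
Hypothesis~\ref{H2} holds for $F[m]=\varphi(\cdot,m)+k*m$, where $\varphi$ is a $C^2$ function of at most linear growth with $\partial_z\varphi>0$, and $k\in C^2(\R^d)$. No sign is imposed on $k$, so $F$ need not be monotone.

Next, let $\cA=-\cA\subset\R^d$, $f=0$, and $b(x,\alpha)=v(x)+A(x)\alpha$, with Lipschitz $v$ and $A$. Then $\partial_pH(x,0)=v(x)+A(x)\conv\cA$, and for $p\neq0$ the set $\partial_pH(x,p)$ is the intersection of $\partial_pH(x,0)$ with a supporting hyperplane. Hence \ref{H3} holds with $\cQ=\{0\}$. If each $A(x)$ is invertible and $\conv\cA$ is a strictly convex body, then \ref{H4} holds too. The unit-speed model, with $H(x,p)=|p|$, is the case $\cA=\mathbb S^{d-1}$, $v=0$, $A=I$.
\end{example}

\paragraph{Notation for inequalities.} The notation $a\lesssim a'$ stands for $a\leq Ca'$. In Section~\ref{sec:trace}, the constant $C$ depends only on $d$ and on a parameter $\kappa$. In Section~\ref{sec:proof1} it may also depend on the data, the solution, the drift and the point under study. It never depends on the parameters $\eps$, $r$ and $s$.

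\section{Weak formulation and pure solutions}\label{sec:weak}

\begin{definition}[Weak solution \cite{OS1}]
Let $u,m\in H^1_0(\Omega)$, and set $K(x)\coloneqq\partial_pH(x,\nabla u(x))$. The set $\cB$ of \emph{admissible drifts} consists of all $\beta\in L^\infty(\Omega;\R^d)$ such that $\beta(x)\in K(x)$ a.e.\ and
\begin{equation}\label{eq:kfp}
-\nu\Delta m-\Div(m\beta)=G\quad\text{in }H^{-1}(\Omega).
\end{equation}
The pair $(u,m)$ is a \emph{weak solution} of \eqref{eq:pdi} if $\cB\neq\emptyset$ and
\begin{equation}\label{eq:hjb}
-\nu\Delta u+H(\cdot,\nabla u)=F[m]\quad\text{in }H^{-1}(\Omega).
\end{equation}
\end{definition}

By \cite[Theorem~3.1]{OS2}, a weak solution exists. It is unique if $G\geq0$ and $F$ is strictly monotone, that is, $\langle F[m_1]-F[m_2],m_1-m_2\rangle>0$ for distinct $m_1,m_2\in H^1_0(\Omega)$. The set $\cB$ is convex, bounded in $L^\infty$, and closed in $L^2$. We equip it with the weak topology of $L^2$, in which it is compact and metrizable.

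\begin{definition}[Pure solution]
A drift $\beta\in\cB$ is \emph{pure} if there is a measurable $\alpha\colon\Omega\to\cA$ such that $\alpha(x)\in\Lambda(x,\nabla u(x))$ and $\beta(x)=b(x,\alpha(x))$ a.e. A weak solution is \emph{pure} if it has a pure drift.
\end{definition}

\begin{definition}[Mixing region]\label{def:M}
The \emph{mixing region} $\cM$ of a weak solution is the union of all open balls $B\Subset\Omega$ such that $u$ is affine on $B$, and such that $\bar\beta(x)+\overline B_c\subset K(x)$ a.e.\ in $B$, for some $\bar\beta\in\cB$ and $c>0$.
\end{definition}

The set $\cM$ is open. If $\cQ=\{0\}$ in \ref{H3}, then $u$ is locally constant in $\cM$.

\section{Main results}\label{sec:main}

\subsection{Structure of the mixing region}

\begin{theorem}[Interior drifts occur only on open plateaux]\label{thm:plateau}
Let $d\geq2$, assume \ref{H1}--\ref{H3}, and let $(u,m)$ be a weak solution of \eqref{eq:pdi}. Then, for every $\beta\in\cB$, the point $\beta(x)$ lies on the boundary of $K(x)$ for a.e.\ $x\in\Omega\setminus\cM$.
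\end{theorem}

For $H(x,p)=|p|$, it follows that $\{|\beta|<1\}$ is contained, up to a null set, in the interior of $\{\nabla u=0\}$. The proof is given in Section~\ref{sec:proof1}.

\subsection{Purification}

\begin{theorem}[Generic drifts are extreme in the mixing region]\label{thm:generic}
Under the hypotheses of Theorem~\ref{thm:plateau}, there is a dense $G_\delta$ set of drifts $\beta\in\cB$ such that $\beta(x)$ is an extreme point of $K(x)$ for a.e.\ $x\in\cM$.
\end{theorem}

\begin{corollary}[Every solution is pure]\label{cor:pure}
Let $d\geq2$ and assume \ref{H1}--\ref{H4}. Then every weak solution of \eqref{eq:pdi} is pure, and the pure drifts contain a dense $G_\delta$ subset of $\cB$. All admissible drifts agree a.e.\ in $\Omega\setminus\cM$. If $\cM=\emptyset$ there is exactly one admissible drift, and otherwise there are uncountably many pure drifts.
\end{corollary}

For the unit-speed model this gives \eqref{eq:eikonal}.

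\begin{remark}[Without strict convexity]
If only \ref{H1}--\ref{H3} hold and $d\geq 2$, the two theorems still give a drift that lies on the boundary of $K(x)$ almost everywhere. By Carath\'eodory's theorem in a supporting hyperplane, it mixes at most $d$ optimal controls at almost every state, rather than $d+1$.
\end{remark}

\begin{remark}[Scope of the hypotheses]
Section~\ref{sec:examples} shows that Corollary~\ref{cor:pure} fails if $d=1$, if \ref{H4} is dropped, or if either the regularity or the strict inequality in \ref{H2} is suitably weakened. Central symmetry is used to treat the positive and negative parts of a function with the same cut-off. We do not know whether it is necessary.
\end{remark}

\subsection{A consequence for regularized problems}

Let $\{H_\lambda\}_{\lambda\in(0,1]}$ be a family of regularizations as in \cite[Section~3.2.1]{OS2}. Thus the $H_\lambda$ are convex and uniformly Lipschitz in $p$, both $H_\lambda$ and $\frac{\partial H_\lambda}{\partial p}$ are continuous, and $|H_\lambda-H|$ is bounded by a continuous function of $\lambda\in[0,1]$ that vanishes at $0$. Let $\lambda_j\to0$, let $(u_j,m_j)$ be weak solutions for the Hamiltonians $H_{\lambda_j}$, and set $\beta_j\coloneqq\frac{\partial H_{\lambda_j}}{\partial p}(\cdot,\nabla u_j)$. By \cite[Theorem~4.1]{OS2}, after passing to a subsequence,
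\begin{equation}\label{eq:reg}
u_j\to u\quad\text{and}\quad m_j\rightharpoonup m\quad\text{in }H^1_0(\Omega),
\end{equation}
where $(u,m)$ is a weak solution of \eqref{eq:pdi}. The densities need not converge strongly \cite[Proposition~8.1]{OS2}. In our setting, such a failure requires an open plateau.

\begin{corollary}\label{cor:reg}
Let $d\geq2$ and $H(x,p)=|p|$, and assume \ref{H1}, \ref{H2} and \eqref{eq:reg}. Then $\beta_j$ converges strongly in $L^2(\Omega\setminus\cM;\R^d)$. If $u$ is not constant on any ball, then $m_j\to m$ strongly in $H^1_0(\Omega)$.
\end{corollary}

Theorem~\ref{thm:generic} and both corollaries are proved in Section~\ref{sec:proof2}.

\section{Preliminary results}\label{sec:prelim}

\subsection{Interior regularity}

\begin{lemma}\label{lem:reg}
Assume \ref{H1}--\ref{H3}, and let $(u,m)$ be a weak solution. Then $m\in W^{1,p}_{\rm loc}(\Omega)$ and $u\in W^{3,p}_{\rm loc}(\Omega)$ for all $p<\infty$, and $m>0$ in $\Omega$.
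\end{lemma}

\begin{proof}
Since $G$ and $\beta\in\cB$ are bounded, interior $L^p$ estimates for the Laplacian in \eqref{eq:kfp} show that $m\in L^p_{\rm loc}$ implies $m\in W^{1,p}_{\rm loc}$. Iteration with the Sobolev embedding gives the claim on the regularity of $m$. The comparison principle gives $m\geq0$, see \cite[Section~5]{OS2}. As $m\not\equiv0$, the weak Harnack inequality \cite[Theorem~8.18]{GT} gives $m>0$. By \ref{H2}, $F[m]\in W^{1,p}_{\rm loc}$ for all $p$. The linear growth of $H$ and the same iteration in \eqref{eq:hjb} give $u\in W^{2,p}_{\rm loc}$. Then $H(\cdot,\nabla u)\in W^{1,p}_{\rm loc}$ by \ref{H3}, and so $u\in W^{3,p}_{\rm loc}$.
\end{proof}

\subsection{A trace inequality with constant one}\label{sec:trace}

Let $d\geq2$. We use the standard theory of sets of finite perimeter \cite[Chapter~3]{AFP}. We write $\partial^*U$ for the reduced boundary of $U$, $n$ for its outer normal, and $\Per(U;A)\coloneqq\Hd(\partial^*U\cap A)$. Integrals over boundaries are taken with respect to $\Hd$.

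\begin{lemma}\label{lem:box}
Let $D=D'\times(-L,L)$, where $D'=(-1,1)^{d-1}$. There is a constant $c_d$, depending only on $d$, such that every $W\subset D$ of finite perimeter with $|W|\leq\frac34|D|$ satisfies
\[
\int_{\partial^*W\cap\partial D}|n\cdot e_d|\leq\int_{\partial^*W\cap D}|n\cdot e_d|+\frac{c_d}{L}\Per(W;D).
\]
\end{lemma}

\begin{proof}
Let $W_t\subset D'$ be the slice of $W$ at height $t$. Along a segment parallel to $e_d$, the sum of the two end values of $1_W$ is at most its variation plus twice its value at height $t$. Integrating over $D'$, we see that the difference of the two integrals is at most $2|W_t|$, for a.e.\ $t$. The set of $t$ with $|W_t|\leq\frac78|D'|$ has measure at least $2L/7$. For these $t$, the relative isoperimetric inequality bounds $|W_t|$ by a dimensional multiple of $\Per(W_t;D')$. We average over these $t$ and use $\int\Per(W_t;D')\dd t\leq\Per(W;D)$.
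\end{proof}

For the rest of this section, fix $\kappa\in(0,1)$. Let $D$ be the box above with $L\coloneqq\max\{1,c_d\kappa^{-2}\}$, and let $s_0\coloneqq1/(4d)$. Note that $B_1\subset D$ and $\overline D+B_1\subset2D$. We say that $\phi$ has \emph{median zero} if each of the sets $\{\phi>0\}$ and $\{\phi<0\}$ occupies at most half of $D$.

\begin{definition}\label{def:config}
Let $\eps\in(0,1)$. An \emph{$\eps$-configuration} consists of a vector $\sigma_0\in\R e_d$, a family of norms $h(y,\cdot)$ on $\R^d$ for $y\in2D$, a measurable field $\sigma\colon2D\to\R^d$, and a compact set $\Sigma\subset\partial D$, such that, for all $y,y'\in2D$ and $p\in\R^d$,
\begin{gather}
|\sigma_0\cdot p|+2\kappa|p|\leq h(y,p)\leq\kappa^{-1}|p|,\qquad|\sigma(y)\cdot p|\leq h(y,p),\label{eq:c1}\\
|h(y,p)-h(y',p)|\leq\eps|y-y'|\,|p|,\label{eq:c2}
\end{gather}
and such that
\begin{equation}\label{eq:c3}
\Hd(\partial D\setminus\Sigma)\leq\eps,\qquad\big(|\sigma-\sigma_0|^d\big)_{y,s}\leq\eps^d\quad\forall y\in\Sigma,\ s\in(0,1].
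\end{equation}
\end{definition}

Given a configuration and $\theta\in(0,\kappa)$, we define
\[
\omega(y,p)\coloneqq\begin{cases}|\sigma_0\cdot p|+\theta|p|&\text{if }y\in\Sigma,\\ h(y,p)&\text{if }y\in2D\setminus\Sigma.\end{cases}
\]
Thus $\omega$ is the worst-case bound on the flux of $\sigma$, except on $\Sigma$, where \eqref{eq:c3} gives better information.

\begin{lemma}\label{lem:barrier}
There is a $\theta\in(0,\kappa)$, depending only on $d$ and $\kappa$, such that every $\eps$-configuration with $\eps\leq\theta$ admits a set $U\subset D$ of finite perimeter with the following properties.
\begin{enumerate}[label={\rm(\roman*)}]
\item $|B_{1/2}\setminus U|=0$.
\item $|U\cap B_s(y)|\gtrsim s^d$ for all $s\leq s_0$ and all $y$ in the support $S$ of the measure $1_U\dd y$.
\item If $\phi\in C^1(2D)$ has median zero and $|z|\leq s_0$, then
\begin{equation}\label{eq:trace}
\int_{\partial^*U}|\phi(y+z)|\,\omega(y,n)+\theta\int_U|\phi(y+z)|\dd y\leq\int_Uh\big(y,\nabla\phi(y+z)\big)\dd y.
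\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We minimize
\[
J(U)\coloneqq\int_{\partial^*U}\omega(y,n)+\theta|U|
\]
among all $U\subset D$ of finite perimeter with $|U|\geq\frac14|D|$. The integrand $\omega$ is convex and one-homogeneous in $p$. It is lower semicontinuous, because $\Sigma$ is closed and $\omega\leq h$. For such integrands, Reshetnyak's theorem \cite[Theorem~2.38]{AFP} gives lower semicontinuity of the surface integral under weak-$*$ convergence of the measures $D1_U$. As $\omega(y,p)\geq\theta|p|$, compactness in $BV$ yields a minimizer $U$. Set $W\coloneqq D\setminus U$.

\emph{Proof of {\rm(i)}.} In this step the hidden constants do not depend on $\theta$. The inequality $J(U)\leq J(D)$ and Lemma~\ref{lem:box} give
\begin{align*}
\int_{\partial^*W\cap D}h(y,n)&\leq\int_{\partial^*W\cap\partial D}\omega(y,n)+\theta|W|\\
&\leq\int_{\partial^*W\cap D}\big(|\sigma_0\cdot n|+\kappa\big)+\theta\,\Hd(\partial D)+\kappa^{-1}\eps+\theta|D|,
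\end{align*}
where we used $|\sigma_0|c_d/L\leq\kappa$. By \eqref{eq:c1}, $\Per(W;D)\lesssim\theta$. Since $|W|\leq\frac34|D|$, the relative isoperimetric inequality gives $|W|\lesssim\theta$. We take $\theta$ so small that $|W|\leq\frac18|D|$.

Let $V(t)\coloneqq|W\cap B_t|$. Comparison with $U\cup B_t$ gives $2\kappa\Per(W;B_t)\leq\kappa^{-1}V'(t)+V(t)$ for a.e.\ $t<1$. The isoperimetric inequality for $W\cap B_t$ then yields $V^{1-1/d}\lesssim V'+V$. If $\theta$ is small, the last term is absorbed, so that $(V^{1/d})'\gtrsim1$ a.e.\ where $V>0$. Thus $V(1/2)>0$ would imply $|W|\gtrsim1$, which is false for small $\theta$. This proves (i), and $\theta$ is now fixed.

\emph{Proof of {\rm(ii)}.} Let $y\in S$ and now set $V(t)\coloneqq|U\cap B_t(y)|$, which is positive for $t>0$. For $t\leq s_0$, the set $U\setminus B_t(y)$ satisfies the volume constraint. Comparison gives $\theta\Per(U;B_t(y))\leq\kappa^{-1}V'(t)$ for a.e.\ such $t$. Hence $V^{1-1/d}\lesssim V'$, and (ii) follows by integration.

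\emph{Proof of {\rm(iii)}.} Let $\psi\geq0$ be Lipschitz near $\overline D$, with $|U\cap\{\psi=0\}|\geq\frac14|D|$. We claim that
\begin{equation}\label{eq:trace0}
\int_{\partial^*U}\psi\,\omega(y,n)+\theta\int_U\psi\leq\int_Uh(y,\nabla\psi).
\end{equation}
By homogeneity we may suppose that $\psi\leq1$. For $t\in(0,1)$, the set $U_t\coloneqq\{(1-\psi)1_U>t\}$ contains $U\cap\{\psi=0\}$, so $J(U)\leq J(U_t)$ for a.e.\ $t$. The derivative of $(1-\psi)1_U$ is $(1-\psi)D1_U-1_U\nabla\psi\dd y$. The coarea formula therefore gives
\[
J(U)\leq\int_0^1J(U_t)\dd t=\int_{\partial^*U}(1-\psi)\,\omega(y,n)+\int_Uh(y,\nabla\psi)+\theta\int_U(1-\psi),
\]
which is \eqref{eq:trace0}.

If $|z|\leq s_0$, then $|(D-z)\setminus D|\leq\frac18|D|$. Hence the positive and negative parts of $\phi(\cdot+z)$ each vanish on a subset of $U$ of measure at least $(\frac12-\frac18-\frac18)|D|$. We apply \eqref{eq:trace0} to both and add the results. Since $h(y,\cdot)$ is even, this gives \eqref{eq:trace}.
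\end{proof}

With $U$ as in Lemma~\ref{lem:barrier}, let $\pi$ be the sum of Lebesgue measure on $U$ and of $\Hd$ on $\Sigma\cap\partial^*U$. This measure is supported in $S$, and its mass is at most $|D|+\Hd(\partial D)$. For $0<s\leq s_0$, define
\[
\eta_s\coloneqq\rho_s*1_U\in C_c^\infty(2D),\qquad\langle\psi\rangle_s\coloneqq\int(\psi)_{y,s}\dd\pi(y).
\]
For $\psi\geq0$, Fubini's theorem and the properties of $\rho$ give
\begin{equation}\label{eq:eta}
\int\big(\eta_s+s|\nabla\eta_s|+s^2|\Delta\eta_s|\big)\psi\lesssim\langle\psi\rangle_s,\qquad\langle\psi\rangle_{s/2}\lesssim\int\rho_s*\psi\dd\pi.
\end{equation}
The next lemma shows that, for the cut-off $\eta_s$, the flux term is absorbed up to a small error.

\begin{lemma}\label{lem:absorb}
In the setting of Lemma~\ref{lem:barrier}, let $\phi\in C^1(2D)$ have median zero, and let $0<s\leq s_0$. Then
\begin{equation}\label{eq:absorb}
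\theta\int\rho_s*|\phi|\dd\pi\leq\int\Big(\eta_s\,h(y,\nabla\phi)+\phi\,\sigma\cdot\nabla\eta_s\Big)\dd y+C\eps\big\langle|\phi|+s|\nabla\phi|\big\rangle_s.
\end{equation}
\end{lemma}

\begin{proof}
Since $\nabla\eta_s=\rho_s*D1_U$, we have
\begin{equation}\label{eq:flux}
-\int\phi\,\sigma\cdot\nabla\eta_s=\int\rho_s(z)\int_{\partial^*U}\phi(y+z)\,\sigma(y+z)\cdot n(y)\dd\Hd(y)\dd z.
\end{equation}
For $|z|\leq s$, conditions \eqref{eq:c1} and \eqref{eq:c2} give
\[
|\sigma(y+z)\cdot n|\leq\begin{cases}\omega(y,n)-\theta+|\sigma(y+z)-\sigma_0|&\text{if }y\in\Sigma,\\ \omega(y,n)+\eps s&\text{if }y\notin\Sigma.\end{cases}
\]
We insert this in \eqref{eq:flux}, apply \eqref{eq:trace} for each $z$, and use $h(y,p)\leq h(y+z,p)+\eps s|p|$. The result is \eqref{eq:absorb} with its last term replaced by
\[
\eps s\int\eta_s|\nabla\phi|+\eps s\int_{\partial^*U}\rho_s*|\phi|+\int_{\Sigma\cap\partial^*U}\rho_s*\big(|\phi|\,|\sigma-\sigma_0|\big).
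\]
Since $\omega(y,n)\geq\theta$, inequality \eqref{eq:trace} bounds the second of these terms by a multiple of the first. The first is $\lesssim\eps\langle s|\nabla\phi|\rangle_s$ by \eqref{eq:eta}. For the third, let $y\in\Sigma$. H\"older's inequality, \eqref{eq:c3}, and the Sobolev inequality on $B_s(y)$ give
\[
\big(|\phi|\,|\sigma-\sigma_0|\big)_{y,s}\leq\eps\,\big(|\phi|^{\frac d{d-1}}\big)_{y,s}^{\frac{d-1}d}\lesssim\eps\,\big(|\phi|+s|\nabla\phi|\big)_{y,s}.
\]
Integration over $\Sigma\cap\partial^*U$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:plateau}}\label{sec:proof1}

Fix $\beta\in\cB$ and $q\in\cQ$, and set $K_q(x)\coloneqq\partial_pH(x,q)$. Since $\cQ$ is countable, it suffices to show that almost every point of
\[
E\coloneqq\{x\in\Omega:\ \nabla u(x)=q,\ \beta(x)\in\operatorname{int}K_q(x)\}
\]
belongs to $\cM$.

\subsection{Rescaling at a typical point}

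Let $\Phi$ be the function given by \ref{H2} for $m$. Let $O$ be the set of $x\in\Omega$ for which the equation
\begin{equation}\label{eq:g}
\Phi(x,g(x))=H(x,q)
\end{equation}
has a solution $g(x)>0$. This solution is unique. By the implicit function theorem, $O$ is open and $g\in C^2(O)$.

Let $v(x)$ be the centre of $K_q(x)$. By \eqref{eq:calm}, the map $K_q$ is Lipschitz for the Hausdorff distance, and so $v$ is Lipschitz. Let $\beta'(x)$ be the nearest point to $\beta(x)$ in $K_q(x)$. Again by \eqref{eq:calm},
\begin{equation}\label{eq:proj}
|\beta-\beta'|\leq C_q|\nabla u-q|\quad\text{a.e.}
\end{equation}
On $O$ we define
\[
\hat\sigma\coloneqq g\,(\beta'-v),\qquad\hat h(x,p)\coloneqq g(x)\max_{k\in K_q(x)}\big(k-v(x)\big)\cdot p.
\]
The function $\hat h(x,\cdot)$ is even by central symmetry, and $|\hat\sigma(x)\cdot p|\leq\hat h(x,p)$.

By Lemma~\ref{lem:reg}, $u\in C^2(\Omega)$. The gradient of a Sobolev function vanishes a.e.\ on each of its level sets, so $D^2u=0$ and $D^3u=0$ a.e.\ in $E$. By \eqref{eq:hjb}, almost every $x\in E$ then lies in $O$ and satisfies $m(x)=g(x)$. Hence $\nabla(m-g)=0$ a.e.\ in $E$. By Lebesgue's differentiation theorem, almost every $x_0\in E$ lies in $O$ and satisfies
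\begin{equation}\label{eq:good}
\begin{gathered}
D^2u(x_0)=0,\qquad m(x_0)=g(x_0),\\
\lim_{r\to0}\big(|D^3u|^{2d}+|\nabla(m-g)|^{2d}+|\hat\sigma-\sigma_0|^d\big)_{x_0,r}=0,
\end{gathered}
\end{equation}
where $\sigma_0\coloneqq\hat\sigma(x_0)$. We fix such a point and show that $x_0\in\cM$.

The points $\pm\sigma_0$ are interior to $g(x_0)(K_q(x_0)-v(x_0))$. Thus there is a $\kappa\in(0,1)$ such that $|\sigma_0\cdot p|+2\kappa|p|\leq\hat h(x,p)\leq\kappa^{-1}|p|$ for all $p$ and all $x$ near $x_0$. We rotate the coordinates so that $\sigma_0\in\R e_d$, and take $D$, $s_0$ and $\theta$ from Section~\ref{sec:trace}. For small $r>0$ and $y\in2D$, we write $x=x_0+ry$ and set
\begin{gather*}
w(y)\coloneqq\frac{u(x)-q\cdot x-c_r}{r^3},\qquad\mu(y)\coloneqq\frac{m(x)-g(x)}{r},\\
\sigma(y)\coloneqq\hat\sigma(x),\qquad h(y,p)\coloneqq\hat h(x,p),
\end{gather*}
where the constant $c_r$ is chosen so that $w$ has median zero. By \eqref{eq:good}, $D^3w$ and $\nabla\mu$ tend to zero in $L^{2d}(2D)$ as $r\to0$, while $\nabla w$, $D^2w$ and $\mu$ vanish at the origin. Morrey's inequality gives
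\begin{equation}\label{eq:small}
\|w\|_{C^2(2\overline D)}+\|\mu\|_{C^{0,1/2}(2\overline D)}\to0\qquad\text{as }r\to0.
\end{equation}

\begin{lemma}\label{lem:radii}
For each $\eps\in(0,\theta]$, there are arbitrarily small $r\in(0,\eps]$ for which $\sigma_0$, $h$, $\sigma$ and a suitable set $\Sigma$ form an $\eps$-configuration.
\end{lemma}

\begin{proof}
Conditions \eqref{eq:c1} and \eqref{eq:c2} hold for all small $r$. For small $R>0$, let $Z_R$ be the set of $x\in x_0+2R\overline D$ such that $(|\hat\sigma-\sigma_0|^d)_{x,t}\leq\eps^d$ for all $t\in(0,2R]$. This set is compact. The weak $(1,1)$ maximal inequality and \eqref{eq:good} give
\[
|(x_0+2RD)\setminus Z_R|\lesssim\eps^{-d}\int_{x_0+4RD}|\hat\sigma-\sigma_0|^d=o(R^d)\qquad\text{as }R\to0.
\]
We apply the coarea formula to the gauge of $D$, which is $1$-Lipschitz. For each small $R$, this yields an $r\in(R,2R)$ with $\Hd((x_0+r\partial D)\setminus Z_R)\leq\eps r^{d-1}$. The set $\Sigma\coloneqq\{y\in\partial D:x_0+ry\in Z_R\}$ satisfies \eqref{eq:c3}.
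\end{proof}

We call such radii \emph{$\eps$-admissible}. For each of them, $U$, $S$, $\pi$ and $\eta_s$ denote the objects of Section~\ref{sec:trace}.

\subsection{An energy inequality}

\begin{lemma}\label{lem:energy}
There is a constant $a_0>0$ such that, for all small $r$ and all nonnegative $\eta\in C_c^\infty(2D)$,
\begin{multline}\label{eq:energy}
\int\Big(a_0\,\eta\mu^2+\eta\,h(y,\nabla w)+w\,\sigma\cdot\nabla\eta\Big)\dd y\\
\lesssim r\int\eta|w|+\int\big(|\mu|+|\nabla w|\big)\big(|w|+|\nabla w|\big)\big(\eta+|\nabla\eta|+|\Delta\eta|\big).
\end{multline}
\end{lemma}

\begin{proof}
Note that $\nabla u(x)=q+r^2\nabla w(y)$. By \ref{H2}, $\Phi(x,m)-\Phi(x,g)=r\,a(y)\mu(y)$, where $a\geq a_0>0$ for all small $r$. Subtracting \eqref{eq:g} from \eqref{eq:hjb} and dividing by $r$, we obtain
\begin{equation}\label{eq:hjb-r}
|\nu\Delta w+a\mu|\lesssim r|\nabla w|.
\end{equation}
Next, we have $m\beta=\hat\sigma+gv+g(\beta-\beta')+(m-g)\beta$. The function $G+\nu\Delta g+\Div(gv)$ is bounded near $x_0$. Hence \eqref{eq:kfp} and \eqref{eq:proj} give
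\begin{equation}\label{eq:kfp-r}
-\nu\Delta\mu-\Div(\sigma+\mathcal R)=rf_r,\qquad|\mathcal R|\lesssim|\mu|+|\nabla w|,\qquad|f_r|\lesssim1,
\end{equation}
for some measurable $\mathcal R$ and $f_r$. Finally, monotonicity of the subdifferential gives $(\beta-k)\cdot(\nabla u-q)\geq0$ for all $k\in K_q(x)$. With \eqref{eq:proj}, this shows that
\begin{equation}\label{eq:align}
\sigma\cdot\nabla w\geq h(y,\nabla w)-C|\nabla w|^2.
\end{equation}
We test \eqref{eq:kfp-r} with $\eta w\in C_c^2(2D)$, which gives
\[
\int-\nu\mu\big(\eta\Delta w+2\nabla\eta\cdot\nabla w+w\Delta\eta\big)+(\sigma+\mathcal R)\cdot(\eta\nabla w+w\nabla\eta)\dd y=r\int f_r\,\eta w.
\]
By \eqref{eq:hjb-r}, $-\nu\mu\Delta w\geq a_0\mu^2-C|\mu||\nabla w|$. Together with \eqref{eq:align} and the bounds in \eqref{eq:kfp-r}, this yields \eqref{eq:energy}.
\end{proof}

\subsection{The value function is affine near $x_0$}

\begin{lemma}\label{lem:flat}
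We have $\nabla u=q$ in a neighbourhood of $x_0$.
\end{lemma}

\begin{proof}
Let $r$ be $\eps$-admissible, where $\eps\leq\theta$ is chosen below. By \eqref{eq:small}, we may suppose that $|\mu|+|\nabla w|$ has $C^{0,1/2}$ norm at most one. For $0<s\leq s_0$, set
\[
Y(s)\coloneqq\big\langle|w|+s|\nabla w|+s\mu^2\big\rangle_s,\qquad\delta(s)\coloneqq\max_{\dist(y,S)\leq s}\big(|\mu(y)|+|\nabla w(y)|\big).
\]

\emph{Step 1: decay of $Y$.} We apply Lemma~\ref{lem:absorb} with $\phi=w$, and bound the integral on its right-hand side by Lemma~\ref{lem:energy} with $\eta=\eta_s$. Using \eqref{eq:eta} and $r\leq\eps$, we get
\begin{equation}\label{eq:step1}
\langle|w|\rangle_{s/2}\lesssim\big(\eps+s^{-3}\delta(s)\big)Y(s).
\end{equation}
Next, let $y\in S$. We apply Lemma~\ref{lem:energy} with a standard cut-off that equals one on $B_{s/4}(y)$ and is supported in $B_{s/2}(y)$. By \eqref{eq:c1},
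\[
\int_{B_{s/4}(y)}\big(\mu^2+|\nabla w|\big)\lesssim\frac1s\int_{B_{s/2}(y)}|w|+\frac{\delta(s)}{s^2}\int_{B_s(y)}\big(|w|+|\nabla w|\big).
\]
Multiplying by $s^{1-d}$ and integrating against $\pi$ gives $Y(s/4)\lesssim\langle|w|\rangle_{s/2}+s^{-2}\delta(s)Y(s)$. In view of \eqref{eq:step1},
\begin{equation}\label{eq:decay}
Y(s/4)\leq C_1\big(\eps+s^{-3}\delta(s)\big)Y(s),
\end{equation}
where $C_1$ does not depend on $\eps$, $r$ or $s$. We set $N\coloneqq6d+7$, and fix $\eps\leq\theta$ such that $2C_1\eps\leq4^{-N}$.

\emph{Step 2: $Y$ controls $\delta$.} Let $4s\leq s_0$, and suppose that $\delta(s)>\eps s^3$. Then there are $y\in S$ and $y'\in\overline B_s(y)$ with $|\mu(y')|+|\nabla w(y')|>\eps s^3$. Let $t\coloneqq\eps^2s^6/4$. By H\"older continuity, $|\mu|+|\nabla w|\geq\eps s^3/2$ on $B_t(y')$. As $|\nabla w|\leq1$, it follows that $|\nabla w|+\mu^2\geq\eps^2s^6/8$ on this ball. The ball lies in $B_{4s}(y'')$ for every $y''\in U\cap B_s(y)$. Lemma~\ref{lem:barrier}(ii) therefore gives
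\[
Y(4s)\gtrsim s\cdot\eps^2s^6\cdot t^d\gtrsim\eps^{2d+2}s^N.
\]
Consequently, there is a $\gamma>0$, independent of $r$ and $s$, such that
\begin{equation}\label{eq:sup}
Y(4s)\leq\gamma\,(4s)^N\quad\Longrightarrow\quad\delta(s)\leq\eps s^3.
\end{equation}

\emph{Step 3: iteration.} Let $s_k\coloneqq4^{-k}s_0$. The mass of $\pi$ is bounded independently of $r$. By \eqref{eq:small}, we can thus choose an $\eps$-admissible $r$ so small that
\begin{equation}\label{eq:induction}
Y(s_k)\leq\gamma s_k^N
\end{equation}
holds for $k=0$ and $k=1$. Suppose that \eqref{eq:induction} holds for $k-1$ and $k$. Then $\delta(s_k)\leq\eps s_k^3$ by \eqref{eq:sup}, and \eqref{eq:decay} gives $Y(s_{k+1})\leq4^{-N}Y(s_k)\leq\gamma s_{k+1}^N$. Hence \eqref{eq:induction} holds for all $k$, and
\[
\int_U|w|=\lim_{k\to\infty}\int_U(|w|)_{y,s_k}\dd y\leq\lim_{k\to\infty}Y(s_k)=0.
\]
By Lemma~\ref{lem:barrier}(i), $w=0$ in $B_{1/2}$.
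\end{proof}

\subsection{A drift that is uniformly interior near $x_0$}

By Lemma~\ref{lem:flat}, \eqref{eq:hjb} and \eqref{eq:proj}, we have $\nabla u=q$, $m=g$ and $\beta'=\beta$ near $x_0$. We choose $\eps$ and an $\eps$-admissible radius $r$ afresh, with $x_0+2r\overline D$ inside this neighbourhood. Now $\mu$ and $\mathcal R$ vanish, so \eqref{eq:kfp-r} gives $|\Div\sigma|\lesssim\eps$ in $2D$. For $\phi\in C^\infty(\R^d)$, define
\[
\mathcal E(\phi)\coloneqq\int_D\big(h(y,\nabla\phi)-\sigma\cdot\nabla\phi\big)\dd y.
\]
The integrand is nonnegative by \eqref{eq:c1}. Suppose that $\phi$ has median zero. We integrate the term $\phi\,\sigma\cdot\nabla\eta_s$ in \eqref{eq:absorb} by parts and let $s\to0$. This gives
\[
\theta\int|\phi|\dd\pi\leq\mathcal E(\phi)+C\eps\int|\phi|\dd\pi.
\]
If $\eps$ is small enough, Lemma~\ref{lem:barrier}(i) then shows that $\int_{B_{1/2}}|\phi|\lesssim\mathcal E(\phi)$. Let $\zeta\in C_c^\infty(B_{1/2};[0,1])$ equal one on $B_{1/4}$. Then
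\[
\int_{B_{1/4}}h(y,\nabla\phi)\leq\mathcal E(\phi)+\int\zeta\,\sigma\cdot\nabla\phi=\mathcal E(\phi)-\int\phi\Div(\zeta\sigma)\leq C_2\,\mathcal E(\phi),
\]
with a constant $C_2\geq2$. The two outer terms do not change when a constant is added to $\phi$. Setting $\chi\coloneqq1-C_2^{-1}1_{B_{1/4}}$, we have shown that
\[
\int_D\sigma\cdot\nabla\phi\leq\int_D\chi\,h(y,\nabla\phi)\qquad\forall\phi\in C^\infty(\R^d).
\]

By the Hahn--Banach theorem, the functional on the left extends from gradients to a linear functional on $L^1(D;\R^d)$ that is dominated by $\xi\mapsto\int_D\chi\,h(y,\xi)$. The extension is represented by a field $\tilde\sigma\in L^\infty(D;\R^d)$ with
\[
\tilde\sigma(y)\in\chi(y)\,g(x)\big(K_q(x)-v(x)\big)\ \text{ a.e.},\qquad\int_D(\tilde\sigma-\sigma)\cdot\nabla\phi=0\quad\forall\phi\in C^\infty(\R^d).
\]
Define $\bar\beta(x)\coloneqq v(x)+\tilde\sigma(y)/g(x)$ for $x\in x_0+rD$, and $\bar\beta\coloneqq\beta$ elsewhere. Then $\bar\beta(x)\in K(x)$ a.e. The field $m(\bar\beta-\beta)$ is the rescaling of $1_D(\tilde\sigma-\sigma)$, so it is divergence-free. Hence $\bar\beta\in\cB$. Almost everywhere in $B_{r/4}(x_0)$, convexity gives
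\[
\bar\beta(x)+C_2^{-1}\big(K_q(x)-v(x)\big)\subset K(x),
\]
and $K_q(x)-v(x)$ contains the ball of radius $2\kappa/g(x)$ about the origin. Therefore $x_0\in\cM$, and Theorem~\ref{thm:plateau} is proved.\qed

\section{Proofs of Theorem~\ref{thm:generic} and Corollaries~\ref{cor:pure} and~\ref{cor:reg}}\label{sec:proof2}

\subsection{Proof of Theorem~\ref{thm:generic}}

The functional $I(\beta)\coloneqq\int_\Omega|\beta|^2$ is bounded and lower semicontinuous on the compact metrizable space $\cB$. By Baire's theorem, its points of continuity form a dense $G_\delta$ set. Let $\beta$ be such a point. Suppose that $\beta(x)$ is not extreme in $K(x)$ on a subset of $\cM$ of positive measure. Then the same is true in one of the balls $B$ of Definition~\ref{def:M}. Let $\bar\beta$ and $c$ be the associated drift and constant.

On $B$ we have $\nabla u=q$ for some $q\in\cQ$, and so $\Phi(x,m(x))=H(x,q)$. Hence $m\in C^2(B)$, and the flux $j\coloneqq m\beta$ satisfies $\Div j=-\nu\Delta m-G\in L^\infty_{\rm loc}(B)$. The convex sets $\mathcal K(x)\coloneqq m(x)K(x)$ depend uniformly continuously on $x\in B$. The measurable set-valued map $(\mathcal K-j)\cap(j-\mathcal K)$ differs from $\{0\}$ exactly where $\beta$ is not extreme. By measurable selection \cite[Chapter~8]{AF}, there is a nonzero $e\in L^\infty(B;\R^d)$, with compact support in $B$, such that $j\pm e\in\mathcal K$ a.e.

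We construct fields $\tau_\delta$ that vanish outside $B$ and are divergence-free in $\R^d$, such that, as $\delta\to0$,
\begin{equation}\label{eq:tau}
\tau_\delta\rightharpoonup0\text{ in }L^2,\qquad\liminf\|\tau_\delta\|_{L^2}^2\geq\tfrac14\|e\|_{L^2}^2,\qquad\|\dist(j+\tau_\delta,\mathcal K)\|_{L^\infty(B)}\to0.
\end{equation}

\emph{Smoothing.} Let $j_\delta\coloneqq\rho_\delta*j$ and $e_\delta\coloneqq\rho_\delta*e$. Let $\zeta\in C_c^\infty(B;[0,1])$ equal one near the support of $e$. The function $\Div(\zeta(j_\delta-j))$ has mean zero and tends to zero in $L^{2d}(B)$. The divergence has a bounded right inverse from the mean-zero functions in $L^{2d}(B)$ to $W^{1,2d}_0(B;\R^d)$, see \cite[Section~III.3]{Gal}. Hence there are $\xi_\delta\in W_0^{1,2d}(B;\R^d)$, tending to zero uniformly, such that $\tau_\delta'\coloneqq\zeta(j_\delta-j)+\xi_\delta$ is divergence-free. Also $\tau'_\delta\to0$ in $L^2$. For small $\delta$ and all $t\in[-1,1]$,
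\[
j+\tau'_\delta+te_\delta=(1-\zeta)j+\zeta\,\rho_\delta*(j+te)+\xi_\delta.
\]
By the convexity and uniform continuity of $\mathcal K$, the distance from this vector to $\mathcal K(x)$ tends to zero as $\delta\to0$, uniformly for $t\in[-1,1]$ and a.e.\ $x\in B$.

\emph{Oscillation.} Fix a small $\delta$. Choose finitely many disjoint cubes $Q_i\subset B$ and vectors $a_i$ such that $\|e_\delta-\sum_ia_i1_{Q_i}\|_{L^\infty}\leq\delta$. Choose $\psi_i\in C_c^\infty(Q_i;[0,1])$ with $\int\psi_i^2\geq\frac12|Q_i|$. Since $d\geq2$, there are unit vectors $n_i$ orthogonal to $a_i$. With $\varphi_i\coloneqq k^{-1}\psi_i\sin(k\,n_i\cdot x)$, the field
\[
\tau''_{\delta,k}\coloneqq\sum_i\big((n_i\cdot\nabla\varphi_i)\,a_i-(a_i\cdot\nabla\varphi_i)\,n_i\big)=\sum_i\psi_i\cos(k\,n_i\cdot x)\,a_i+O(k^{-1})
\]
is divergence-free. It lies within $\delta+O(k^{-1})$ of the segment $[-e_\delta(x),e_\delta(x)]$. As $k\to\infty$, it converges weakly to zero, and its squared $L^2$ norm tends to a limit that is at least $\frac14\sum_i|a_i|^2|Q_i|$. Thus $\tau_\delta\coloneqq\tau'_\delta+\tau''_{\delta,k(\delta)}$ satisfies \eqref{eq:tau} if $k(\delta)$ is large enough.

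\emph{Conclusion.} The density $m$ is bounded above and away from zero on $B$. By \eqref{eq:tau}, there are numbers $t_\delta\to0$ such that $\dist(\beta+\tau_\delta/m,K)\leq c\,t_\delta$ a.e.\ in $B$. Since $\bar\beta+\overline B_c\subset K$ there, the drifts
\[
\beta_\delta\coloneqq(1-t_\delta)\big(\beta+\tau_\delta/m\big)+t_\delta\bar\beta
\]
take values in $K$ for small $\delta$. They also satisfy \eqref{eq:kfp}, so $\beta_\delta\in\cB$. By \eqref{eq:tau}, $\beta_\delta\rightharpoonup\beta$, whereas $I(\beta_\delta)-I(\beta)=\|\beta_\delta-\beta\|_{L^2}^2+o(1)$ does not tend to zero. This contradicts the continuity of $I$ at $\beta$.\qed

\subsection{Proof of Corollary~\ref{cor:pure}}

Under \ref{H4}, every boundary point of $K(x)$ is extreme. By Theorems~\ref{thm:plateau} and~\ref{thm:generic}, each $\beta$ in a dense $G_\delta$ subset of $\cB$ is therefore extreme a.e.\ in $\Omega$. By \eqref{eq:conv}, for a.e.\ $x$ there is an $\alpha\in\cA$ with
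\[
b(x,\alpha)=\beta(x),\qquad b(x,\alpha)\cdot\nabla u(x)-f(x,\alpha)=H(x,\nabla u(x)).
\]
These equations are measurable in $x$ and continuous in $\alpha$. Filippov's selection theorem \cite[Theorem~8.2.10]{AF} then provides a measurable solution $\alpha(x)$, so $\beta$ is pure.

If $\beta_1,\beta_2\in\cB$, then their midpoint is in $\cB$, and it is extreme a.e.\ outside $\cM$ by Theorem~\ref{thm:plateau}. Hence $\beta_1=\beta_2$ a.e.\ outside $\cM$. If $\cM\neq\emptyset$, take $B$ and $\bar\beta$ from Definition~\ref{def:M}. Then $\bar\beta+\tau/m\in\cB$ for every small divergence-free $\tau\in C_c^\infty(B;\R^d)$. The convex set $\cB$ thus has no isolated points, and its dense $G_\delta$ subsets are uncountable.\qed

\subsection{Proof of Corollary~\ref{cor:reg}}

Each $H_\lambda(x,\cdot)$ is convex and differs from $|p|$ by a bounded function, so $|\beta_j|\leq1$. Let $\beta$ be a weak limit point of $\{\beta_j\}$. By \cite[Lemma~5.3]{OS2}, the strong convergence of $u_j$ implies that $\beta(x)\in K(x)$ a.e. Since $m_j\to m$ in $L^2(\Omega)$, we can pass to the limit in the KFP equations, and so $\beta\in\cB$. By Theorem~\ref{thm:plateau} and Corollary~\ref{cor:pure}, the restriction of $\beta$ to $\Omega\setminus\cM$ has unit length and is the same for all limit points. Therefore
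\[
\int_{\Omega\setminus\cM}|\beta_j-\beta|^2\leq2\int_{\Omega\setminus\cM}(1-\beta_j\cdot\beta)\to0.
\]
If $u$ is not constant on any ball, then $\cM=\emptyset$, and $m_j\beta_j\to m\beta$ in $L^2(\Omega;\R^d)$. Testing the difference of the KFP equations with $m_j-m$ gives $\nu\|\nabla(m_j-m)\|_{L^2}\leq\|m_j\beta_j-m\beta\|_{L^2}\to0$.\qed

\section{Examples}\label{sec:examples}

Throughout this section, $\cA=-\cA\subset\R^d$ is compact, $b(x,\alpha)=\alpha$, $f=0$, $G=1$, and $\mathcal X=L^2(\Omega)$. Thus \ref{H1} and \ref{H3} hold. We use the fact that a bounded, compactly supported, divergence-free field on $\R^d$ has integral zero, which follows by testing with the coordinate functions.

\subsection{Mixing can be forced along an edge}

Let $\Omega=B_1$ and $\beta_0\in\conv\cA$. Let $g\in C^\infty(\overline\Omega)$ solve $-\nu\Delta g-\beta_0\cdot\nabla g=1$ with $g=0$ on $\partial\Omega$, so that $g>0$ in $\Omega$. The coupling $F[m]\coloneqq m-g$ is strictly monotone and satisfies \ref{H2}. The unique weak solution is $(0,g)$, and the constant drift $\beta_0$ is admissible.

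For instance, if $\cA=\mathbb S^{d-1}$ with $d\geq2$ and $\beta_0=0$, then $g$ is radial. The rotation $(-x_2,x_1,0,\dots,0)/(x_1^2+x_2^2)^{1/2}$ is then a pure drift. The situation is different on an edge.

\begin{proposition}\label{prop:edge}
Let $d\geq1$, and suppose that $\beta_0$ lies in a one-dimensional face of $\conv\cA$. Then $\cB=\{\beta_0\}$. In particular, if $\beta_0\notin\cA$, the unique weak solution is not pure.
\end{proposition}

\begin{proof}
Let $\beta\in\cB$. The field $\tau\coloneqq g(\beta-\beta_0)$ is divergence-free in $\Omega$, and $|\tau|$ is bounded by a multiple of the distance to $\partial\Omega$. Its extension by zero is therefore divergence-free in $\R^d$, and $\int\tau=0$. Thus $\beta_0$ is the mean of $\beta$ with the positive weight $g$. Since this mean lies in a face, $\beta$ takes values in that face a.e. Hence $\tau=\psi e$, where $e$ is the direction of the face. The scalar function $\psi$ has compact support and satisfies $e\cdot\nabla\psi=0$, so $\psi=0$.
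\end{proof}

The choice $\cA=\{-1,1\}$, $\beta_0=0$ shows that Corollary~\ref{cor:pure} fails for $d=1$. This is a variant, with smooth data, of the example in \cite[Section~3.3]{OS1}. The choice $\cA=\{-1,1\}^d$, $\beta_0=(0,1,\dots,1)$ shows that \ref{H4} cannot be dropped in any dimension $d\geq2$.

\subsection{Mixing can be forced on a Cantor set}

Finally, we show that the dimension and the shape of the control set are not enough on their own to guarantee a pure equilibrium. Let $k(x)\coloneqq e^{-|x|^2}$.

\begin{proposition}\label{prop:cantor}
Let $d\geq2$ and $\cA=\mathbb S^{d-1}$. There are a ball $\Omega$ and functions $g_1\in\bigcap_{p<\infty}W^{1,p}(\Omega)$ and $g_2\in C^2(\overline\Omega)$ such that, for each of the strictly monotone couplings
\[
F_1[m]\coloneqq m-g_1,\qquad F_2[m]\coloneqq k*m-g_2,
\]
the unique weak solution of \eqref{eq:pdi} is not pure.
\end{proposition}

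\begin{proof}
Let $T\subset(0,1)$ be compact and nowhere dense, with positive measure. Choose $\varphi\in C^\infty(\R)$ whose zero set is $T$, with $\varphi(t)=\operatorname{sgn}t$ for $|t|\geq2$. The function $\Psi(x)\coloneqq\sum_i\int_0^{x_i}\varphi^3$ tends to infinity as $|x|\to\infty$. Let $t_0>\max_{[0,1]^d}\Psi$. Choose $\Theta\in C^\infty(\R)$ with $\Theta'>0$ on $(-\infty,t_0)$ and $\Theta=0$ on $[t_0,\infty)$. Let $\Omega$ be an open ball containing $\{\Psi\leq t_0\}$, and set $u\coloneqq\Theta\circ\Psi\in C_c^\infty(\Omega)$. Then
\[
|\nabla u|=\Theta'(\Psi)\Big(\sum_i\varphi(x_i)^6\Big)^{1/2}.
\]
This function is $C^2$, because $z\mapsto(\sum_iz_i^6)^{1/2}$ is homogeneous of degree three and smooth away from the origin. The set of critical points of $u$ in $(0,1)^d$ is $T^d$.

Let $\beta_0\coloneqq\nabla u/|\nabla u|$ where $\nabla u\neq0$, and $\beta_0\coloneqq0$ elsewhere. Let $m\in H^1_0(\Omega)$ be the solution of \eqref{eq:kfp} with this bounded drift, which exists by \cite[Lemma~5.4]{OS2}. Global $L^p$ estimates on the ball give $m\in W^{1,p}(\Omega)$ for all $p<\infty$. Define
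\[
g_1\coloneqq m+\nu\Delta u-|\nabla u|,\qquad g_2\coloneqq k*m+\nu\Delta u-|\nabla u|.
\]
These functions have the stated regularity, and $(u,m)$ is a weak solution for both couplings. Both are strictly monotone, the second because $k$ has a positive Fourier transform. Hence the solution is unique.

Let $\beta\in\cB$. The field $\tau\coloneqq m(\beta-\beta_0)$ is divergence-free and vanishes a.e.\ in $(0,1)^d\setminus T^d$. Let $P\Subset(0,1)^d$ be a product of intervals whose endpoints lie outside $T$. Then $\tau$ vanishes near $\partial P$, so $1_P\tau$ is divergence-free in $\R^d$, and $\int_P\tau=0$. Since the complement of $T$ is dense, the same identity holds for all boxes in $(0,1)^d$ with sides parallel to the axes. Thus $\tau=0$ a.e.\ in $(0,1)^d$. As $m>0$, every admissible drift vanishes a.e.\ on the set $T^d$, which has positive measure. No admissible drift is therefore pure.
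\end{proof}

The coupling $F_1$ shows that the $C^2$ dependence on $x$ in \ref{H2} cannot be replaced by $W^{1,p}$ dependence for all finite $p$. The coupling $F_2$ shows that $\partial_z\Phi>0$ cannot be replaced by $\partial_z\Phi\geq0$, even if $F$ is strictly monotone.

\end{document}
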